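# A Tight Average-Case Analysis of Predicting Combinations of Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predicting an unknown monomial over $n$ variables costs $\Theta(n)$ errors in the worst case, but only $O(\log n)$ on an infinite sequence of binomially distributed examples. We ask which combinations of monomials keep this exponential gain. For disjunctions of $s\le 2^{n/4}$ monomials the optimal expected total number of errors is shown to be
$$\Theta\big(s\cdot\min\{n,\ s+\log(2s)\log n\}\big),$$
whereas the worst case is $\Theta(sn)$. For polynomially many *monotone* monomials it is $\Theta(s\log(2s)\log n)$. Thus negations, which cost only a constant factor in the worst case, cause a quadratic term on average.

Every Boolean function of a fixed number of monomials turns out to be predictable with $O(\log n)$ errors on average. For monotone monomials and an arbitrary combining function $g$, we characterize the coefficient of $\log n$ by an algebraic parameter $\kappa(g)$, up to a factor $O(\log 2\kappa(g))$.

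## 1. Introduction

The quality of an on-line learner is traditionally measured by the number of errors an adversary can force on it [4, 14]. For random data this number can be far too large. Reischuk and Zeugmann [17] have shown that the Wholist algorithm makes only $O(\log n)$ errors on average when it predicts a monomial under a binomial distribution. Their bound holds for monomials of every length, and it counts the errors of the entire infinite run, during which every Boolean vector eventually appears.

Does this phenomenon survive when several monomials are combined? Already for disjunctions there are two obstacles. A positive example does not reveal which monomials it satisfies. Moreover, the examples on which the learner still errs are strongly biased, since they avoid everything that has been learned so far.

The known techniques do not answer the question. For $s$-term DNF, the VC-dimension, the optimal worst-case error bound and the logarithm of the class size are all $\Theta(sn)$. The general bounds for random examples [13] and for random counterexamples [1, 5] are expressed in these quantities. Work on on-line learning from uniform examples, such as [6], concerns polynomial-time learnability. Winnow [14] makes $O(s\ell\log n)$ errors, but only if all monomials have length at most $\ell$. One may ignore long monomials as in Verbeurgt [18] and obtain $O(s\log(sT)\log n)$ errors during the first $T$ rounds. However, the last error may occur after $2^{\Omega(n)}$ rounds, and by then this bound exceeds the worst case.

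Closest to our approach is the work of De, Diakonikolas and Servedio [10]. They generate candidate monomials by applying the Wholist rule to small groups of positive examples, and learn DNF up to relative error $\varepsilon$ with $n^{O(\log(s/\varepsilon))}$ time and examples. Chen, Pires, Pitassi and Servedio [9] test DNF with relative error, using membership queries. Both may disregard an $\varepsilon$-fraction of the positive examples, which a bound for an infinite run cannot do. To our knowledge, no bound logarithmic in $n$ has been published even for two monomials of unrestricted length.

Section 3 introduces the model and two general tools. Sections 4 and 5 determine the average-case complexity of DNF. Arbitrary combining functions are analyzed in Section 6.

## 2. Preliminaries

Let $\mathcal X_n=\{0,1\}^n$, and let $b^{(i)}$ be the vector $b$ with bit $i$ flipped. By $\log$ we mean $\log_2$. A **monomial** is a conjunction of literals and is identified with its set of literals. It is **monotone** if all of them are positive. When dealing with monotone monomials we identify a vector $b$ with the set of variables it makes true, so that $m(b)=1$ iff $m\subseteq b$. Let $\mathcal{DNF}_{n,s}$ be the class of disjunctions of at most $s$ monomials, and $\mathcal{MDNF}_{n,s}$ its monotone counterpart.

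Under the **binomial distribution** $D$ the bits are independent, and each is $1$ with probability $p\in(0,1)$. Put
$$q=1-p,\qquad \mu=\min\{p,q\},\qquad \rho=1-\mu/2 .$$
Throughout, $p$ is fixed and $n$ exceeds a constant depending on $p$. Unless stated otherwise, hidden constants depend on $p$ only.

The **Wholist step** with example $b$ deletes from a monomial $h$ all literals that are false on $b$. If $m\subseteq h$ and $m(b)=1$, then $m\subseteq h$ still holds afterwards. The literals in $h\setminus m$ are called **irrelevant**.

We use the Chernoff bound in the following form. For $r$ literals on distinct variables,
$$\Pr[\text{fewer than }\mu r/2\text{ of them are false}]\le e^{-\mu r/8}. \tag{1}$$

## 3. Prediction Model and Complexity Measures

In each round the learner receives a vector $b$, predicts $c(b)$ for the unknown concept $c\in\mathcal C$, and is then told the true value. Let $\mathrm{ERR}$ be the total number of wrong predictions.

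DEFINITION 1. *The **average error complexity** of $\mathcal C$ is*
$$\mathrm{AVG}(\mathcal C)=\inf_{\text{learners}}\ \max_{c\in\mathcal C}\ E[\mathrm{ERR}],$$
*where the infinitely many examples are drawn independently from $D$.*

Note that we average over the data only, and take the worst target. Our lower bounds hold for randomized learners of unlimited computing power. Our learners are deterministic, and all they need to know about $D$ is a positive lower bound on $\mu$.

The halving algorithm [4, 14] makes at most $\log|\mathcal C|$ errors on every sequence. For $\mathcal{DNF}_{n,s}$ this is $O(sn)$. In the worst case it is optimal for $s\le 2^{n/4}$, even for $\mathcal{MDNF}_{n,s}$. To see this, give the $s$ monomials pairwise incomparable parts in the first half of the variables. The vectors that consist of one of these parts and have a single $0$ in the second half can then be labeled arbitrarily.

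### 3.1. Learning with Hints

DEFINITION 2. *A **guided learner** is a deterministic learner that receives a binary string, called a **hint**, at the start and after each of its errors. The hints are chosen by a helper who knows the target and the examples seen so far. The **cost** of a run is the sum of $|a|+1$ over all its hints $a$.*

Malformed hints are ignored. Hints can be removed by a weighted majority vote [15] among splitting copies of the learner. This device goes back to Auer and Long [2] and Cesa-Bianchi et al. [8]. We add a restart rule in order to exploit a bound that holds only in expectation.

***Algorithm $\mathcal W(\mathcal A,B)$:***

1. Create one copy of the guided learner $\mathcal A$ for every possible first hint.
2. Keep only copies whose cost so far is at most $2B$. A copy of cost $\gamma$ has weight $4^{-\gamma}$. If no copy is left, go to 1.
3. Read an example, predict the weighted majority of the copies, and read the label.
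4. Replace every copy that has erred by one copy for each possible next hint. Go to 2.

THEOREM 1. *Let $B$ be an integer such that for every $c\in\mathcal C$ the expected cost of $\mathcal A$ with a suitable helper is at most $B$. Then $\mathcal W(\mathcal A,B)$ keeps at most $16^B$ copies and satisfies*
$$E[\mathrm{ERR}]\le 20B,\qquad \Pr[\mathrm{ERR}>10Bt]\le 2^{-t}\quad(t\in\mathbb N).$$

*Proof.* Call the rounds following one execution of Step 1, up to the next, a phase. We have $\sum_a4^{-|a|-1}=1/2$. Hence the total weight starts at most at $1/2$ and never increases during a phase. Each error of $\mathcal W$ multiplies it by at most $3/4$. Every copy kept has weight at least $16^{-B}$. This bounds the number of copies, and it shows that a phase contains at most $1+(4B-1)/\log(4/3)<10B$ errors.

A phase can end only if the copy that follows the true helper exceeds cost $2B$. Every phase uses fresh independent examples. By Markov's inequality it ends with probability at most $1/2$, whatever happened before. So there are more than $t$ phases with probability at most $2^{-t}$. ∎

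### 3.2. A Tool for Lower Bounds

In an infinite run even a region of tiny probability has to be learned. Therefore, the usual packing argument can be applied to disjoint regions separately.

LEMMA 1. *Let $U_1,\dots,U_k\subseteq\mathcal X_n$ be nonempty and pairwise disjoint. For each $t$, let $F_t$ be a set of $N\ge2$ Boolean functions on $U_t$, any two of which differ with probability at least $\varepsilon$ under $D(\cdot\mid U_t)$. Suppose that for every $(f_1,\dots,f_k)\in F_1\times\dots\times F_k$ some concept in $\mathcal C$ equals $f_t$ on $U_t$ for all $t$, and that these concepts agree outside $\bigcup_t U_t$. Then*
$$\mathrm{AVG}(\mathcal C)\ \ge\ \frac{k\ln N}{4\ln(8/\varepsilon)} .$$

*Proof.* Choose the $f_t$ uniformly and independently. Fix $t$, and let $T=\lceil 2\ln N/\varepsilon\rceil\le4\ln N/\varepsilon$. With probability at least $1-\binom N2e^{-\varepsilon T}\ge1/2$, the first $T$ examples falling into $U_t$ separate all members of $F_t$. Fix such an example sequence, the learner's coins, and the functions on the other regions.

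For $f\in F_t$, let $S_f\subseteq\{1,\dots,T\}$ record which of these $T$ examples are mispredicted when $f_t=f$. On the first example that separates two functions, the learner errs for exactly one of them. Thus the sets $S_f$ are distinct. Let $\bar e$ be their mean size and $\lambda=\varepsilon/8$. By convexity,
$$N\lambda^{\bar e}\le\sum_f\lambda^{|S_f|}\le(1+\lambda)^T\le\sqrt N .$$
Hence $\bar e\ge\ln N/(2\ln(8/\varepsilon))$. Multiplying by $1/2$ and summing over the regions proves the lemma. ∎

## 4. The Guided Wholist Algorithm Learning DNF

Let $c=m_1\vee\dots\vee m_s$. The learner maintains monomials $h_j\supseteq m_j$ and predicts with $H=h_1\vee\dots\vee h_s$. Thus it errs only on positive examples.

To see the effect of the bias, suppose that $h_1=\bar x_i$. Then no error has $x_i=0$, and Wholist steps on errors can never remove an irrelevant literal $x_i$ from $h_2$. Fortunately, the learner can recognize the bits for which this may happen. For $b$ with $H(b)=0$, define the set of **critical bits**
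$$K(b)=\{\,i\mid H(b^{(i)})=1\,\}.$$
This notion is borrowed from the satisfiability coding lemma of Paturi, Pudlák and Zane [16]. A false monomial can be made true by at most one single-bit flip, so $|K(b)|\le s$.

***Algorithm $\mathcal G$:***

1. Initialize $h_j:=x_1\bar x_1\dots x_n\bar x_n$ for all $j$.
2. On example $b$ predict $H(b)$.
3. After an error, compute $K(b)$ and read a list of pairs $(j,S_j)$ with $S_j\subseteq K(b)$. For each pair, apply the Wholist step with $b$ to $h_j$, and delete from $h_j$ all literals on bits in $S_j$.
4. Go to 2.

The monotone version $\mathcal{MG}$ starts with $h_j=x_1\dots x_n$ and does not use the sets $S_j$.

THEOREM 2. *With suitable helpers, the expected cost of $\mathcal G$ on $\mathcal{DNF}_{n,s}$ is $O(s^2+s\log(2s)\log n)$, and that of $\mathcal{MG}$ on $\mathcal{MDNF}_{n,s}$ is $O(s\log(2s)\log n)$.*

*Proof.* The first hint is empty. After an error on $b$ the helper lists *all* $j$ with $m_j(b)=1$. We call this a **hit** of each such $j$. Let $R=2s/\mu$. If $j$ has been hit before and $h_j$ has at most $R$ irrelevant literals, then $S_j$ consists of the critical bits that carry an irrelevant literal of $h_j$. Otherwise $S_j=\emptyset$.

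After the first hit, $h_j$ contains at most one literal per variable. Its irrelevant literals therefore lie on variables that do not occur in $m_j$. In particular, $m_j\subseteq h_j$ is preserved.

Fix $j$. Let $r_t$ be the number of irrelevant literals of $h_j$ after its $t$-th hit, and let $r_t=0$ if there is no such hit. Then $r_1\le n$.

*Claim 1. Given the run up to the $t$-th hit, the expectation of $r_{t+1}$ is at most $\rho\,r_t$.*

Condition in addition on the round of the next hit and on all earlier examples. The example $b$ of that round has distribution $D(\cdot\mid V)$, where
$$V=\{b\mid m_j(b)=1,\ H(b)=0\}.$$
Let $\ell$ be an irrelevant literal of $h_j$, say on bit $i$, and let
$$V_\ell=\{b\in V\mid \ell(b)=1,\ i\notin K(b)\}.$$
For $b\in V_\ell$ the vector $b^{(i)}$ lies in $V$ and falsifies $\ell$. So the pairs $\{b,b^{(i)}\}$ with $b\in V_\ell$ are disjoint subsets of $V$. Since $D(b)\le(1-\mu)\big(D(b)+D(b^{(i)})\big)$, we obtain $D(V_\ell\mid V)\le1-\mu$.

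If $r_t\le R$, then $\ell$ survives only if $b\in V_\ell$. The expected number of survivors is at most $(1-\mu)r_t$. If $r_t>R$, at most $s$ further literals survive on critical bits, and $(1-\mu)r_t+s\le\rho r_t$. This proves Claim 1.

*Claim 2. The expected number of hits of $j$ is $O(\log n)$.*

If $h_j=m_j$ then $V$ is empty. Hence a $(t+1)$-st hit requires $r_t\ge1$. By Claim 1 and Markov's inequality, the expected number of hits is at most $1+\sum_{t\ge1}\min\{1,n\rho^{t-1}\}=O(\log n)$.

*Claim 3. The sum of $\sqrt{s\,|S_j|}$ over all hits of $j$ has expectation $O(s)$.*

Let $\tau$ be the first $t\ge1$ with $r_t\le R$. Up to hit $\tau$ the sets are empty. For $i\ge0$, the set sent at hit $\tau+i+1$ has at most $r_{\tau+i}$ elements, and $E[r_{\tau+i}]\le R\rho^i$ by Claim 1. By concavity of the square root, the expectation in question is at most $\sum_{i\ge0}\sqrt{sR\rho^i}=O(s)$.

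It remains to encode a pair $(j,S_j)$. We use $O(\log 2s)$ bits for $j$ and for $a=|S_j|$. Since the learner knows $K(b)$, a nonempty set $S_j$ requires only
$$\Big\lceil\log\binom sa\Big\rceil\le 1+a\log(es/a)\le1+2\sqrt{sa}$$
further bits. By Claims 2 and 3, index $j$ contributes $O(\log(2s)\log n+s)$ to the expected cost. Summing over $j$ gives the first bound.

For $\mathcal{MG}$ the hypothesis $H$ is monotone, so a bit with value $1$ is never critical. Hence Claims 1 and 2 hold with all $S_j$ empty, which gives the second bound. ∎

By Theorem 1, the same bounds hold for the expected number of errors of ordinary learners, with exponentially shrinking tails. Their update time is $2^{O(s^2)}n^{O(s\log 2s)}$, which is polynomial for every fixed $s$.

## 5. Complexity Analysis: Matching Lower Bounds

### 5.1. The Monotone Case

The factor $\log 2s$ above pays for naming the monomial that was hit. It cannot be avoided.

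THEOREM 3. *For $s\le2^{n/4}$ we have $\mathrm{AVG}(\mathcal{MDNF}_{n,s})=\Omega\big(s\,\log(2\min\{s,n\})\,\log n\big)$.*

*Proof.* Let $\sigma=\min\{s,\lfloor\sqrt n\rfloor\}$. In the second half of the variables form $\sigma$ disjoint blocks of size $\beta=\lfloor n/(2\sigma)\rfloor$. Let $w$ be the least integer with $p^w\le1/(4\sigma)$. Then $w=\Theta(\log2\sigma)$ and $p^w>p/(4\sigma)$. Each block carries $Q=\binom\beta w\ge(\beta/w)^w\ge n^{w/3}$ monotone monomials of length $w$.

Consider the disjunctions that take one such monomial from every block. For each of them, at most $2^\sigma Q^{\sigma/2}$ disjunctions differ from it in fewer than $\sigma/2$ blocks. A greedy choice therefore yields a family $F$ of at least $(\sqrt Q/2)^\sigma$ disjunctions, any two of which differ in at least $\sigma/2$ blocks. Thus
$$\ln|F|=\Omega(\sigma\log(2\sigma)\log n).$$

Let $f,f'\in F$ differ in block $j$. Consider the event that the $j$-th monomial of $f$ is true and the other $2\sigma-1$ monomials of $f$ and $f'$ are false. Its probability is at least $p^wq(1-2\sigma p^w)\ge p^wq/2$. For different $j$ these events are disjoint. Hence $f$ and $f'$ differ with probability at least $pq/16$.

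If $s<4\sigma$, apply Lemma 1 with the single region $\mathcal X_n$.

Otherwise, take the largest $a\ge1$ with $k=\binom{2a}a\le s/(2\sigma)$. Then $k>s/(8\sigma)$, and $2a\le n/2$ because $2^a\le s$. Use the first $2a$ variables as an address. For each set $A$ of $a$ address variables choose $f_A\in F$. Form the disjunction of all $A\wedge f_A$ and of all monomials consisting of $a+1$ address variables. This monotone DNF has at most $k\sigma+k\le s$ terms. It is $1$ on addresses with more than $a$ ones, $0$ on addresses with fewer, and equals $f_A$ on address $A$. Lemma 1 with these $k$ regions completes the proof. ∎

### 5.2. The Price of Negation

With negations, half of the monomials can cover all vectors that would be informative about the other half. Covering constructions of this kind are familiar from query learning (cf. [7]). Ours uses the ladder encoding of the constraint "exactly one" (cf. [11]), which has linear size.

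THEOREM 4. *For $8\le s\le2^{n/4}$ we have $\mathrm{AVG}(\mathcal{DNF}_{n,s})=\Omega(s\cdot\min\{s,n\})$.*

*Proof.* Let $k=\lfloor\min\{s,n\}/8\rfloor$. Name $2k$ of the variables $z_1,\dots,z_k,u_1,\dots,u_k$, and put $z_0=0$. Let $G$ be the disjunction of $\bar z_k$ and of
$$z_{i-1}\bar z_i,\qquad \bar z_{i-1}z_iu_i,\qquad z_{i-1}\bar u_i,\qquad \bar z_i\bar u_i\qquad(1\le i\le k).$$
Two of these monomials vanish, so $G$ has $4k-1$ terms. It is false iff $z_0,\dots,z_k$ is nondecreasing and ends in $1$, and $u_i=0$ holds exactly at the position where $z$ changes to $1$. Thus $G$ has precisely $k$ falsifying assignments $\gamma_1,\dots,\gamma_k$, and $u_i$ is false in $\gamma_i$ only.

Take $\lfloor s/2\rfloor$ distinct assignments $\alpha$ to the remaining $n-2k\ge3n/4$ variables. For each of them choose $S_\alpha\subseteq\{1,\dots,k\}$. Add to $G$ the monomial requiring that the remaining variables equal $\alpha$ and that $u_i=1$ for all $i\in S_\alpha$.

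The resulting formula has at most $s$ terms. It is true on $(\gamma_i,\alpha)$ iff $i\notin S_\alpha$, and its value on any other vector does not depend on the sets $S_\alpha$. Apply Lemma 1 to these $k\lfloor s/2\rfloor$ one-point regions, with $N=2$ and $\varepsilon=1$. ∎

We can now state the first main result.

THEOREM 5. *For $1\le s\le2^{n/4}$,*
$$\mathrm{AVG}(\mathcal{DNF}_{n,s})=\Theta\big(s\cdot\min\{n,\ s+\log(2s)\log n\}\big).$$
*For every fixed $d$ and $s\le n^d$, with constants that also depend on $d$,*
$$\mathrm{AVG}(\mathcal{MDNF}_{n,s})=\Theta\big(s\log(2s)\log n\big).$$

*Proof.* The upper bounds follow from Theorems 1 and 2 and the halving algorithm. Theorem 3 gives the monotone lower bound. For general DNF with $s\le\sqrt n$, combine Theorems 3 and 4; if $s<8$, Theorem 3 suffices. For $s>\sqrt n$ we have $\log(2s)\log n=O(s)$, and Theorem 4 suffices. ∎

There are thus three ranges. Up to about $\log n\log\log n$ terms the complexity is $\Theta(s\log(2s)\log n)$. From there up to $n$ terms it is $\Theta(s^2)$, independently of $n$. Beyond $n$ terms, random data are as bad as the worst data. For $s=\sqrt n$, the monotone class needs $\Theta(\sqrt n\log^2n)$ errors and the general class $\Theta(n)$, although both need $\Theta(n^{3/2})$ in the worst case. By complementation, the same bounds hold for CNF with $s$ clauses.

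Besides these classes, [17] names $k$-DNF, $k$-CNF and $k$-decision lists as candidates for an average-case analysis. With respect to prediction errors they behave quite differently.

THEOREM 6. *For fixed $k\ge2$, each of these three classes has average error complexity $\Omega(n^k)$, with a constant depending on $k$.*

*Proof.* Form $k$ disjoint groups of $\lfloor n/k\rfloor$ variables. Let $G$ be the disjunction of all leftover variables and all products of two variables from the same group. A product of one variable from each group is true on exactly one vector that falsifies $G$, and different products give different vectors. We may add any set of these $\lfloor n/k\rfloor^k$ products to $G$, so Lemma 1 applies to $k$-DNF. The other two classes follow by complementation and inclusion. ∎

The halving algorithm matches this bound in the worst case, up to a factor $O(\log n)$ for decision lists.

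## 6. Average-Case Analysis for Arbitrary Functions of Monomials

We now consider targets $g(m_1,\dots,m_s)$ for an arbitrary $g:\{0,1\}^s\to\{0,1\}$. Arguments of $g$ are identified with subsets of $\{1,\dots,s\}$. In this section let $R=\lceil(8/\mu)(s+1)\ln(2/\mu)\rceil=O(s)$, so that
$$e^{-\mu R/8}\le(\mu/2)^{s+1}. \tag{2}$$

### 6.1. The Dependence on $n$ Is Always Logarithmic

THEOREM 7. *The class of all concepts $g(m_1,\dots,m_s)$, with unknown $g$ and unknown monomials $m_j$, has average error complexity $O(s2^s\log n)$.*

*Proof.* Call $y(b)=\{j\mid m_j(b)=1\}$ the pattern of $b$. Let $A_y$ be the set of vectors with pattern $y$, and let $m_y=\bigcup_{j\in y}m_j$. If $A_y$ is nonempty, then
$$D(A_y)\ge\mu^s\,D(m_y=1). \tag{3}$$
Indeed, take $b\in A_y$ and choose for each $j\notin y$ a literal of $m_j$ that is false on $b$. Every vector that satisfies $m_y$ and agrees with $b$ on these at most $s$ variables lies in $A_y$.

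We describe a guided learner. The first hint is the truth table of $g$. The learner keeps a monomial $h_y\supseteq m_y$ for every $y$, initially containing all literals. Some patterns are marked as finished, and for these $h_y=m_y$. The prediction is
$$g\Big(\bigcup\{y\mid y\text{ is finished and }h_y(b)=1\}\Big).$$
It depends on $y(b)$ only, and it is correct if $y(b)$ is finished.

After an error, the helper sends $y=y(b)$ and the learner applies the Wholist step to $h_y$. If at most $R$ irrelevant literals remain, the same hint lists them. They are then deleted, and $y$ becomes finished.

In each round the prediction is wrong either on all of $A_y$ or on none of it. Hence an error with pattern $y$ has distribution $D(\cdot\mid A_y)$. After the first such error, the irrelevant literals of $h_y$ lie on distinct variables outside $m_y$. As long as there are more than $R$ of them, (1), (2) and (3) show that the next such error shrinks their number by the factor $\rho$ with probability at least $1-\mu^{-s}(\mu/2)^{s+1}\ge1/2$.

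So each pattern causes $O(\log n)$ errors on average, and its expected cost is $O((s+R)\log n)$. Sum over the patterns and apply Theorem 1. ∎

### 6.2. A Characterization for Monotone Monomials

Let $\mathcal M_n(g)$ be the class of all $g(m_1,\dots,m_s)$ with monotone monomials $m_j$ over $n$ variables. The function $g$ need not be monotone. We want to read off from $g$ how hard this class is.

Over any field, a Boolean function $f$ has a unique multilinear polynomial. Call a set $P$ of variables a **summand** of $f$ if its coefficient is nonzero. For any set $P$, let $P^-$ be the union of the summands properly contained in $P$. A summand $P$ is **irreducible** if $P\ne P^-$.

LEMMA 2.

(a) *Every summand is a union of irreducible ones, and $f(b)=f\big(\bigcup\{P\text{ irreducible}\mid P\subseteq b\}\big)$.*

(b) *A set $P$ is an irreducible summand iff $f(P)\ne f(P^-)$.*

(c) *The irreducible summands do not depend on the field.*

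(d) *Every nonempty minimal true point of $f$ is an irreducible summand. If $f$ is monotone, there are no others.*

*Proof.* The first part of (a) follows by induction on the size of the summand. Hence $b$ and the union in (a) contain the same summands, which gives the second part.

If $P=P^-$, both sides of (b) fail. Otherwise the summands contained in $P^-$ are exactly those properly contained in $P$. So $f(P)-f(P^-)$ is the coefficient of $P$, and (b) follows.

By (a), $P^-$ is the union of the irreducible summands properly contained in $P$. Thus (b) determines the irreducible summands recursively without reference to the field, which proves (c).

A nonempty minimal true point $P$ properly contains no summand. So $P^-=\emptyset$, and (b) applies. Conversely, let $f$ be monotone and $P$ irreducible. Then $f(P)=1$ and $f(P^-)=0$. By (a), $f(b)\le f(P^-)$ for all $b\subsetneq P$, so $P$ is a minimal true point. ∎

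DEFINITION 3. *Let $\kappa(g)$ be the maximal number of irreducible summands of a function in $\bigcup_n\mathcal M_n(g)$.*

The polynomial of $g(m_1,\dots,m_s)$ arises from that of $g$ by substituting and collecting equal products. Hence all its summands are unions of some $m_j$, and $\kappa(g)\le2^s$.

Call $\{j\mid x\in m_j\}$ the **type** of the variable $x$. Merging all variables of equal type preserves the equalities and inclusions among these unions, and therefore preserves the summands and their irreducibility. In particular, $n=2^s$ suffices in Definition 3.

Our second main result is the following.

THEOREM 8. *Let $g$ be nonconstant, $\kappa=\kappa(g)$ and $n\ge2\kappa$. Then*
$$\Omega\big(\kappa\log(n/\kappa)\big)\ \le\ \mathrm{AVG}(\mathcal M_n(g))\ \le\ O\big(\kappa\log(2\kappa)\,(s+\log n)+2^s\big).$$
*Thus, for $n$ large in terms of $s$, the complexity lies between $c_1\kappa\log n$ and $c_2\,\kappa\log(2\kappa)\log n$, where $c_1,c_2>0$ depend on $p$ only.*

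*Proof of the upper bound.* Let the target $f=g(m_1,\dots,m_s)$ have the irreducible summands $P_1,\dots,P_k$, where $k\le\kappa$. The first hint uses $2^s$ bits to tell which types occur. From the merged formula the learner computes $k$ and, for an agreed numbering of the summands, the function
$$\Phi(I)=f\Big(\bigcup_{t\in I}P_t\Big),\qquad I\subseteq\{1,\dots,k\}.$$
It keeps monomials $h_t\supseteq P_t$, initially $x_1\dots x_n$, and predicts $\Phi(\{t\mid h_t\subseteq b\})$. By Lemma 2(a), an error implies that $P_t\subseteq b$ and $h_t\not\subseteq b$ for some $t$. The helper names one such $t$, and the learner applies the Wholist step to $h_t$.

Fix a state of the learner. Let $\eta$ be its error probability, and let $r_t=|h_t\setminus P_t|$.

*Claim 1. If $r_t>0$, then $\eta\ge\mu^{s+1}p^{|P_t|}$.*

Choose $P_u\subseteq P_t$ minimal with $r_u>0$. Pick a variable from $h_u\setminus P_u$, and one from every nonempty set $m_j\setminus P_u$. With probability at least $\mu^{s+1}p^{|P_t|}$, the example $b$ contains $P_u$ and none of the variables picked.

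Such a $b$ contains the same monomials $m_j$ as $P_u$ does. Hence $f(b)=f(P_u)$. Since summands are unions of some $m_j$, we also have $P_v\subseteq b$ iff $P_v\subseteq P_u$. By minimality, $h_v=P_v$ whenever $P_v\subsetneq P_u$, whereas $h_u\not\subseteq b$. So the learner predicts $f(P_u^-)$, which is wrong by Lemma 2(b). This proves Claim 1.

Call $b$ *poor* if there is a $t$ such that $r_t>R$, $P_t\subseteq b$, and fewer than $\mu r_t/2$ variables of $h_t\setminus P_t$ are false on $b$.

*Claim 2. An example is poor with probability at most $\eta/2$.*

By (1), (2) and Claim 1, this probability is at most
$$\sum_{t:\,r_t>R}p^{|P_t|}(\mu/2)^{s+1}\le k\,2^{-s-1}\eta\le\eta/2 .$$

An error on an example that is not poor either shrinks some $r_t>R$ by the factor $\rho$, or decreases some $r_t\le R$ by at least one. Every run contains at most $k(R+O(\log n))$ such errors. By Claim 2, the expected number of all errors is at most twice this bound. Each error costs $O(\log2\kappa)$, and Theorem 1 applies.

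*Proof of the lower bound.* Choose a function $f_0$ that attains $\kappa(g)$, with irreducible summands $P_1,\dots,P_\kappa$. Among the $n$ variables form $\kappa$ disjoint blocks of size $N=\lfloor n/\kappa\rfloor$. Let $a_t$ be the conjunction of block $t$, and let $v_t$ be any one variable of that block. Substitute for every variable $x$ of $f_0$ the monomial
$$\bigwedge_{t:\ x\notin P_t}a_t\ \wedge\bigwedge_{t:\ x\in P_t\setminus P_t^-}v_t .$$
The resulting function $f$ belongs to $\mathcal M_n(g)$. It satisfies $f(b)=f_0(z(b))$, where
$$z(b)=\bigcap_{t:\ a_t(b)=0}Z_t,\qquad Z_t=\begin{cases}P_t&\text{if }v_t(b)=1,\\ P_t^-&\text{if }v_t(b)=0.\end{cases}$$
An empty intersection means the set of all variables of $f_0$.

For $t\ne u$, the inclusion $P_u\subseteq P_t$ implies $P_u\subseteq P_t^-$. Let $e_u$ be the conjunction of all $a_t$ with $P_u\not\subseteq P_t$. It follows that
$$P_u\subseteq z(b)\iff e_u(b)=1\text{ and }v_u(b)=1. \tag{4}$$

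We apply Lemma 1 to the regions $U_u=\{b\mid e_u(b)=1,\ a_u(b)=0\}$. They are nonempty because $e_u$ does not involve block $u$. They are disjoint because a vector in $U_u\cap U_t$ forces both $P_u\subseteq P_t$ and $P_t\subseteq P_u$.

Outside $U_u$, the truth value of (4) does not depend on the choice of $v_u$. By Lemma 2(a), the values of $f$ outside all regions are therefore the same for all choices.

On $U_u$, every $t\ne u$ with $a_t(b)=0$ satisfies $P_u\subseteq Z_t$. Hence $z(b)=Z_u$. By Lemma 2(b),
$$f(b)=v_u(b)\oplus f_0(P_u^-)\qquad\text{for }b\in U_u .$$
Two different choices of $v_u$ disagree with probability $2pq/(1-p^N)\ge2pq$ under $D(\cdot\mid U_u)$. Lemma 1 now gives $\Omega(\kappa\log N)$. ∎

The parameter is easy to estimate for familiar functions. Let $\mathrm{MOD}_r$ be true iff the number of ones among its $s$ arguments is divisible by $r$.

THEOREM 9.

(1) *If $g$ is monotone and nonconstant, then $\kappa(g)$ is its number of minimal true points.*

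(2) *For parity, $\kappa=s$. For a fixed prime $r$, $\kappa(\mathrm{MOD}_r)=O(s^{r-1})$.*

(3) *$\kappa(\mathrm{MOD}_6)\ge2^{\Omega((\log s/\log\log s)^2)}$.*

*Proof.* Substituting monotone monomials into a monotone DNF does not increase its number of terms. Hence Lemma 2(d) gives the upper bound in (1). The choice $m_j=x_j$ attains it.

Substitution does not increase the number of summands either, and by Lemma 2(c) we may choose the field. For (2), use $\sum_jy_j$ over $\mathbb F_2$ and $1-(\sum_jy_j)^{r-1}$ over $\mathbb F_r$. For parity, $m_j=x_j$ gives equality.

For (3) we follow the idea behind Grolmusz's set systems [12]. Barrington, Beigel and Rudich [3] construct an integer polynomial $Q$ of degree $O(\sqrt N)$ such that, after complementing its inputs, $Q(z)\equiv0\pmod 6$ holds for $z\in\{0,1\}^N$ iff $z=(1,\dots,1)$. Substitute $z_i=u_i+v_i$, expand multilinearly, and reduce the coefficients to $\{0,\dots,5\}$. This yields a sum of $2^{O(\sqrt N\log N)}$ monotone monomials, counted with repetitions.

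Choose $N=\Theta((\log s/\log\log s)^2)$ so that there are at most $s$ of them. Pad the list with copies of a new variable and apply $\mathrm{MOD}_6$. Each of the $2^N$ sets consisting of exactly one of $u_i,v_i$ for every $i$ is a minimal true point. Lemma 2(d) completes the proof. ∎

For disjunction $\kappa=s$, so Theorem 3 shows that the factor $\log2\kappa$ in Theorem 8 cannot be dropped. For majority $\kappa=\Theta(2^s/\sqrt s)$, so Theorem 7 is optimal up to a factor $O(s^{3/2})$ when $n\ge4^s$. Even $(y_1\vee y_2)\wedge\dots\wedge(y_{s-1}\vee y_s)$ has $\kappa=2^{s/2}$. Thus one more level of gates above a monotone DNF makes the coefficient of $\log n$ exponential.

## 7. Conclusions

The logarithmic average-case error bound of the Wholist algorithm extends to every Boolean function of a fixed number of monomials. What matters is the number of monomials: bounding their length by a constant $k\ge2$ instead gives no asymptotic gain over the worst case.

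For DNF we have determined the average error complexity up to constant factors, for up to exponentially many terms. The result separates monotone from general formulas, which neither the VC-dimension nor the worst-case error bound does. For other combinations of monotone monomials, the number of irreducible summands determines the coefficient of $\log n$ up to a logarithmic factor. This coefficient is nearly linear in $s$ for disjunction and parity, polynomial for counting modulo a fixed prime, superpolynomial for counting modulo 6, and exponential for majority.

Some questions remain. We do not know whether the additive term $2^s$ in Theorem 8 can be removed, or which parameter replaces $\kappa$ when negations are allowed. Finally, our learners have polynomial update time only for fixed $s$, and it would be interesting to know how much time is needed to attain the optimal number of errors.
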